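# The Acquisition Time of Sampling-Based Selective Detection under False Alarms

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective detection makes tracking affordable by running a person detector on only $k$ of $n$ pixel boxes. The PartiMax algorithm of Satsangi et al. picks these boxes from $K=rk$ candidates sampled from a filter with $m$ particles. We study the cost of this sampling over many frames, for a symmetric lazy random walk on a torus, a uniform initial belief, and a binary detector with false alarms. Let $D=\log(\min(m,n)/K)$ and suppose $D/\sqrt{\log n}\to\infty$. We prove that every such sampling rule leaves the person uncovered, with probability $1-o(1)$, in each of the first $\exp((1-o(1))D^2/(2g_k))$ frames, where $g_k$ is an explicit spectral constant. Tracking within polynomial time therefore requires $K\ge\min(m,n)e^{-O(\sqrt{\log n})}$. The result follows from a bound on the probability that the belief concentrates. For the exact filter and fixed $k$, PartiMax attains that bound, including the constant in the exponent. In contrast, if the detector is accurate enough for the motion model, a rule with polylogarithmic work per frame covers the person with high probability in every frame from $n$ on.

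## 1 INTRODUCTION

A tracker for very high resolution video can afford to run its person detector on only a small part of each image. Satsangi et al. [2020] choose this part with *PartiMax*. In each of $k$ iterations, it samples $r$ pixel boxes in proportion to the uncovered belief they contain, and keeps the best one. Its appeal is that the number of candidates, $K=rk$, can be far below the number of boxes $n$.

Their guarantee compares PartiMax with the best selection *for the current belief*. In its corrected form it assumes $r\ge tm/2-1$, for $t$ tilings and $m$ particles. A tracker, however, must first earn a useful belief through its own selections. How small can $K$ be if this is to happen in reasonable time?

In this paper, we show that false alarms force $K$ to be nearly as large as $\min(m,n)$. We use a random-walk motion model on a torus, a uniform initial belief, and a binary detector with fixed positive error rates. Put $D=\log(\min(m,n)/K)$. Whenever $D/\sqrt{\log n}\to\infty$, a rule that selects among $K$ samples from the belief fails to acquire the person for
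$$\exp\Big((1-o(1))\frac{D^2}{2g_k}\Big)$$
frames (Theorem 1). Here $g_k$ is the largest rate at which detector calls can raise a peak of the log-belief against diffusion. For the exact Bayes filter, this time is $n^{\Omega(\log n)}$ even if $K=n^{0.99}$. Choosing more cleverly among the samples does not avoid the bound, and neither does injecting random particles.

The heuristic reason is as follows. One detection may be a false alarm, so it raises the belief only by a bounded factor. After $j$ detections, the resulting peak is sampled again with probability about $e^{jg_k-D}$. Unless this happens soon, the motion model flattens the peak. The tracker therefore needs an almost unbroken run of lucky samples, which has probability about $\prod_{j\le D/g_k}e^{jg_k-D}\approx e^{-D^2/(2g_k)}$. The proof must also exclude all slower routes, including the accumulation of detector noise and resampling noise over superpolynomial times.

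We then show that the constant is sharp for concentration of the belief, when the filter is exact and $k$ is fixed (Theorem 2). PartiMax concentrates its belief within $O(D)$ frames with matching probability. For $r=1$, a form of Thompson sampling, the expected time matches as well.

Finally, we show that the delay is due to sampling. Under conditions met by a 90% accurate detector and a lazy nearest-neighbour walk, greedy maximization with fixed $k$ concentrates the exact belief in polynomial time. Under those conditions, a rule with $O(\log^2n)$ boxes also covers the person with high probability in every frame from $n$ on.

## 2 RELATED WORK

The guarantees for greedy maximization [Nemhauser et al., 1978], stochastic greedy maximization [Mirzasoleiman et al., 2015] and PartiMax [Satsangi et al., 2020] concern one fixed objective. We study the feedback between the selection and the objective, so our results do not contradict them.

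Closest in spirit is the work of Liu et al. [2022]. They construct non-stationary bandits in which Thompson sampling is nearly the worst policy, because it ignores how quickly information expires. Expiring information drives our result too. In their examples the information is not worth acquiring, whereas here it is valuable and the sampler fails to follow it up. Zhang and Combes [2021] show that Thompson sampling can have regret exponential in the dimension in stationary combinatorial bandits. Neither work bounds acquisition times, and we know of no earlier superpolynomial lower bound for sampling-based tracking.

Banerjee and Schneider [2024] combine Thompson sampling with a different, multi-target particle filter in clutter, and leave its analysis open. McCulloch and Nahum [2026] study essentially our walker and detector when every cell is sensed, using renormalization arguments and simulations. Du et al. [2020] prove that too few particles can make a filter fail. Our bound holds even with infinitely many.

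Bounding a rare growth event by disjoint events at successive scales is an idea from bootstrap percolation [Aizenman and Lebowitz, 1988, Holroyd, 2003]. The window rule in Section 7 is standard track-before-detect [Barniv, 1985], analysed by counting paths (see also Arias-Castro et al. [2008]). It serves only as a benchmark.

## 3 BACKGROUND

### 3.1 BASIC SETUP

The scene is the torus $(\mathbb Z/N\mathbb Z)^2$, with $n=N^2$ cells and the sup-distance. Fix a rectangle $B\ni0$ of $t$ cells. The pixel boxes are its $n$ translates $B_i=i+B$, so each cell lies in $t$ boxes, as in a tile coding with $t$ tilings.

The motion model $P$ is a fixed symmetric irreducible random walk on $\mathbb Z^2$ with steps of length at most $R$, projected to the torus. We assume that $P$ is positive semidefinite, which implies $P(0,0)>0$. Any *lazy* such walk, meaning one with $P(0,0)\ge1/2$, qualifies. The Fourier transform satisfies $0\le\hat P(\theta)\le e^{-c|\theta|^2}$ on $[-\pi,\pi]^2$, so Fourier inversion on the torus gives
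$$P^a(x,x')\le C/(a+1)\qquad(0\le a\le n).\tag{1}$$

In frame $s$ the person is at $x_s$, and the tracker selects a set $\mathcal A_s$ of at most $k$ boxes. A pair $(s,i)$ with $i\in\mathcal A_s$ is a *look*. Looks *fire* independently, with probability $p$ if $x_s\in B_i$ and $q$ otherwise, where $0<q<p<1$ are fixed. Put $\rho=p/q$. The person is *covered* if a selected box contains $x_s$.

We treat $(x_s)$ as an arbitrary fixed trajectory, unknown to the tracker. Averaging gives the results for a random one. Logarithms are natural, and $n$ is large. Constants $C,c>0$ depend only on $P,B,p,q$ unless stated otherwise.

### 3.2 PARTICLE FILTERS

Let $b_s$ be the belief before the looks of frame $s$, and write $\|b\|=\max_xb(x)$. Each look multiplies the belief on its box by a likelihood ratio $\Lambda$, equal to $\rho$ if it fires and $(1-p)/(1-q)$ otherwise. Normalizing gives $b_s^+$. Set
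$$\bar b_{s+1}=(1-\eta)Pb_s^++\eta/n,$$
where $\eta\in[0,1]$ is the rate at which uniform particles are injected. Then $b_{s+1}$ is the empirical distribution of $m$ independent draws from $\bar b_{s+1}$. If $m=\infty$, then $b_{s+1}=\bar b_{s+1}$. The initial distribution $\bar b_1$ is uniform.

The *exact filter* has $m=\infty$ and $\eta=0$. We write $\mathcal F_s$ for the history up to and including $b_s$.

### 3.3 GREEDY MAXIMIZATION AND PARTIMAX

The *marginal gain* of a box is the belief in those of its cells that are not yet covered in this frame. Greedy maximization selects a box of largest marginal gain, $k$ times. Stochastic greedy maximization considers only $r$ uniformly drawn candidates in each iteration.

PartiMax instead proposes a candidate by drawing a cell from $b_s$ and then a uniform box containing it. It rejects the proposal if the cell is already covered or the box is already a candidate in this iteration. Once it has $r$ candidates, it selects one of largest marginal gain. Ties, and beliefs that admit too few candidates, may be handled arbitrarily.

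## 4 GAIN PER LOOK

We first define the constant in our bounds. For a finite set $\mathcal A$ of boxes, let
$$M_{\mathcal A}(x)=\rho^{\,|\{i\in\mathcal A\,:\,x\in B_i\}|}.$$
This is the multiplier of the belief when all these boxes fire, and we also view it as a multiplication operator. Using the operator norm on $\ell^2(\mathbb Z^2)$, put
$$\lambda(\mathcal A)=\|P^{1/2}M_{\mathcal A}P^{1/2}\|_{\rm op},\qquad g_k=\sup_{1\le|\mathcal A|\le k}\frac{\log\lambda(\mathcal A)}{|\mathcal A|}.$$
Although $g_k$ is defined through fixed patterns, it also controls patterns that change with time. If every $|\mathcal A_j|\le k$, splitting each $P$ into two square roots gives
$$\|PM_{\mathcal A_l}\cdots PM_{\mathcal A_1}P\|_{\rm op}\le\prod_j\lambda(\mathcal A_j)\le e^{g_k\sum_j|\mathcal A_j|}.\tag{2}$$

The next lemma is a version of the classical fact that every attractive potential in the plane has a bound state.

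**Lemma 1.** *Let $\mathcal A$ be finite and nonempty. Then $\lambda=\lambda(\mathcal A)>1$, and for all $s\ge0$ and $x\in\mathbb Z^2$,*
$$(PM_{\mathcal A})^s(x,x)\ge c_{\mathcal A,x}\lambda^s,\qquad(PM_{\mathcal A})^s\mathbf 1\le C_{\mathcal A}\lambda^s.$$

*Proof.* Write $M=M_{\mathcal A}$. The operator $G=M^{1/2}PM^{1/2}$ is positive semidefinite with norm $\lambda$. The walk is recurrent, so by the Dirichlet principle there is a finitely supported $f$, equal to 1 at a cell covered by $\mathcal A$, with $\|f\|_2^2-\langle f,Pf\rangle<1-1/\rho$. Then $\langle f,Pf\rangle>\langle f,M^{-1}f\rangle$. Testing $G$ on $M^{-1/2}f$ gives $\lambda>1$.

Since $G-P$ has finite rank and $\|P\|_{\rm op}=1$, the number $\lambda$ is an eigenvalue of $G$. Take a unit eigenvector $\psi$ and a cell $z$ with $\psi(z)\ne0$. Then
$$(PM)^s(z,z)=G^s(z,z)\ge\psi(z)^2\lambda^s.$$
This transfers to every other cell because $PM\ge P$ entrywise, $P$ is irreducible, and $P(0,0)>0$.

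Finally, $(PM)^s\mathbf 1=\mathbf 1+\sum_{a<s}(PM)^aP(M-1)$. By (2), the $a$-th term has $\ell^2$ norm at most $C_{\mathcal A}\lambda^a$. ∎

Since also $\lambda(\mathcal A)\le\rho^{|\mathcal A|}$, we have $0<g_1\le g_k\le\log\rho$ for all $k$. For a 90% accurate detector, $2g_k\le2\log9<4.4$.

## 5 SAMPLING RULES

Our lower bound uses only one property of PartiMax. For $K\ge k$, call a selection rule a *$K$-sample rule* if, for every frame $s$ and every set $J$ of boxes,
$$\Pr(J\subseteq\mathcal A_s\mid\mathcal F_s)\le(2tK\|b_s\|)^{|J|}.\tag{3}$$

**Lemma 2.** *PartiMax and stochastic greedy maximization are $K$-sample rules with $K=rk$. This remains true if they choose among their candidates by any other criterion.*

*Proof.* We may assume $2tK\|b_s\|<1$. A PartiMax proposal equals $i$ with probability $b_s(B_i)/t\le\|b_s\|$. It is rejected only if its cell lies in an earlier candidate of this frame, which has probability at most $tK\|b_s\|<1/2$. Thus each candidate equals $i$ with conditional probability at most $2\|b_s\|$. For stochastic greedy maximization, that probability is at most $1/(n-K)\le2/n\le2\|b_s\|$. Now sum over the at most $K^{|J|}$ assignments of the elements of $J$ to candidate positions. ∎

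For $\delta>0$, define the *lock time*
$$T_\delta=\min\{s\ge1:\|b_s\|\ge\delta/K\}.$$
Before this time, the person is covered with conditional probability at most $2t^2\delta$ in each frame. For small $\delta$, locking is therefore a necessary first step towards tracking.

## 6 ANALYSIS

We now bound the lock time of an arbitrary $K$-sample rule. The parameters $k,K,m,\eta$ may depend on $n$. We assume
$$\nu=\min(m,n),\qquad D=\log(\nu/K),\qquad D/\sqrt{\log n}\to\infty.\tag{4}$$
Write $g=g_k$, fix an integer $I\ge20$, and set
$$\omega=e^{\lfloor D/I\rfloor},\qquad\beta_j=\frac{\omega^j}{\nu},\qquad h=\Big\lfloor\frac{(1-1/I)\log\omega}{g}\Big\rfloor,\qquad L=\lceil\omega^3\rceil,\qquad\tau=hL.$$
Then $\omega$ exceeds every fixed power of $\log n$, and $\tau\le CD\omega^3\le\omega^4\le n^{1/5}$. A *level* is a number $\beta=e^l/\nu$ in $[\beta_5,\beta_{I-11}]$ with $l$ an integer. There are at most $D+1$ levels, and each satisfies
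$$\nu\beta\ge\omega^5,\qquad K\beta\le\omega^{-11}.$$

If $\|b_u\|\le\beta$ for a level $\beta$, the normalizer in frame $u$ is at least $1-kt\beta\ge1/2$. Hence
$$\|b_u^+\|\le2\rho^t\beta,\qquad b_u^+\le M_{\mathcal A_u}b_u+\kappa,\qquad\text{where }\kappa=CK\beta^2\le\frac{\beta}{\omega\tau}.\tag{5}$$
The first bound also holds for $\bar b_{u+1}$, and for the belief after only some of the frame's looks have been processed.

Put $d_u=b_u-1/n$ and $Q=(1-\eta)P$. Define the detector noise $\xi_u=b_u^+-b_u$ and the resampling noise $\zeta_u=b_{u+1}-\bar b_{u+1}$. Then
$$d_{u+1}=Q(d_u+\xi_u)+\zeta_u.\tag{6}$$
We extend (6) to all integers by taking $b_u$ uniform and $\mathcal A_u=\emptyset$ for $u\le0$, and $\zeta_u=0$ for $u<0$.

We start by showing that neither resampling nor old looks can build a peak. Call frame $s$ *regular* if the following holds for every level $\beta$, cell $x$ and $1\le\ell\le n$, with $\chi_u=\mathbf 1\{\|b_u\|\le\beta\}$:
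$$\sum_{a=1}^{\ell}\chi_{s-a}Q^{a-1}\zeta_{s-a}(x)\le\frac\beta\omega,\qquad\sum_{a=L+1}^{n}\chi_{s-a}Q^a\xi_{s-a}(x)\le\frac\beta\omega.\tag{7}$$

**Lemma 3.** *Each frame is regular with probability at least $1-n^3e^{1-\omega}$.*

*Proof.* Fix $\beta$ and $x$, and let $\gamma=\omega^2/\beta$. We show that every summand $X_a$ in (7) satisfies
$$\log\mathbb E[e^{\gamma X_a}\mid\mathcal F_{s-a}]\le C/(\omega a).\tag{8}$$
Since $X_a$ is $\mathcal F_{s-a+1}$-measurable, each sum then has exponential moment at most $e^{C\log n/\omega}\le e$. By Markov's inequality, it exceeds $\beta/\omega$ with probability at most $e^{1-\omega}$. A union bound gives the lemma. To prove (8), write $u=s-a$ and assume $\chi_u=1$.

*Resampling noise.* Only $m<\infty$ and $u\ge0$ matter. Given $\bar b_{u+1}$, the summand is a centred average of $m$ independent values of the function $f=Q^{a-1}(x,\cdot)$, which lies in $[0,1]$. By (1) and (5), $\mathbb Ef^2\le C\beta/a$. As $\gamma/m\le1$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ bounds the left side of (8) by
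$$\frac{C\gamma^2\beta}{ma}=\frac{C\omega^4}{m\beta a}\le\frac C{\omega a}.$$

*Detector noise.* Condition on $\mathcal A_u$ and process its looks one at a time. If the current belief is $b'$, a look at box $i$ changes it by
$$Y\,(b'\mathbf 1_{B_i}-\mu b'),\qquad\mu=b'(B_i)\le C\beta,\qquad Y=\frac{\Lambda-1}{1+(\Lambda-1)\mu}.$$
Always $|Y|\le C$. If $x_u\notin B_i$, then $\mathbb E\Lambda=1$, so $|\mathbb EY|\le C\beta$.

The look contributes $\sigma Y$ to $X_a$, where $\sigma=Q^a(b'\mathbf 1_{B_i}-\mu b')(x)$ is known before the look. Put $e_i=P^a(x,B_i)$, so that $e_i\le C/a$ and $\sum_ie_i=t$. By (1) and (5),
$$|\sigma|\le C\beta\big(e_i+\min(\beta,1/a)\big).$$
Hoeffding's lemma now gives
$$\log\mathbb Ee^{\gamma\sigma Y}\le\gamma|\sigma||\mathbb EY|+C\gamma^2\sigma^2\le c_i+\frac{C\omega^4\beta}a,$$
where
$$c_i=C\omega^4e_i^2+\frac{C\omega^2}a\mathbf 1\{x_u\in B_i\}.$$
The $c_i$ are deterministic and sum to at most $C\omega^4/a$. Since $a>\omega^3$, each is at most 1. Expanding the product and using (3),
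$$\mathbb E\Big[\prod_{i\in\mathcal A_u}e^{c_i}\Bigm|\mathcal F_u\Big]\le\mathbb E\Big[\prod_{i\in\mathcal A_u}(1+2c_i)\Bigm|\mathcal F_u\Big]\le\prod_i(1+4tK\beta c_i).$$
There are at most $K$ looks, so the left side of (8) is at most $CK\beta\omega^4/a\le C/(\omega a)$. ∎

Next, we show that a peak requires many recent looks nearby. A *burst* is a set of $h$ looks, made within $\tau$ consecutive frames, whose boxes all meet one ball of radius $R\tau$.

**Lemma 4.** *Let $\beta$ be a level. Suppose that frames $s-\tau,\dots,s$ are regular, that $\|b_u\|\le\beta$ for $s-2n\le u<s$, and that $\|b_s\|>\beta/e$. Then $[s-\tau,s)$ contains a burst. If also $\|b_v\|\le3\rho^t\beta/\omega$ for some $v<s$, then $[v,s)$ contains a burst.*

*Proof.* Fix $x$ with $b_s(x)>\beta/e$. Let $\Gamma_u$ be the ball of radius $R(s-u)$ about $x$. Call a look *near* if its box meets $\Gamma_{s-\tau}$.

*Claim.* If $s-\tau\le v\le s$ and $d_v\le C\beta/\omega$ on $\Gamma_v$, then $[v,s)$ contains at least $h$ near looks.

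Suppose not. Let $M_u$ be the multiplier $M_{\mathcal A}$ for the near looks of frame $u$. Define
$$y_v=d_v,\qquad y_{u+1}=Q(y_u+\kappa)+\zeta_u.$$
On $\Gamma_u$, the function $Q^{u-v}d_v$ depends only on the values of $d_v$ in $\Gamma_v$. So (5) and the first inequality in (7) give $y_u+1/n\le\alpha$ on $\Gamma_u$ for $v\le u\le s$, where $\alpha=C'\beta/\omega$. Define nonnegative functions
$$f_v=0,\qquad f_{u+1}=P\big(M_uf_u+\alpha(M_u-1)\big).$$
By induction, $d_u\le y_u+f_u$ on $\Gamma_u$. Indeed, this inequality and (5) give, on $\Gamma_u$,
$$d_u+\xi_u\le d_u+(M_u-1)b_u+\kappa\le(y_u+\kappa)+M_uf_u+\alpha(M_u-1).$$
Then (6) completes the step, since $0\le Q\le P$ entrywise.

The $f_u$ are supported within distance $O(\tau)=o(N)$ of $x$, so we may compute them in $\mathbb Z^2$. We have
$$f_s=\alpha\sum_{u=v}^{s-1}PM_{s-1}\cdots PM_{u+1}P(M_u-1).$$
There are fewer than $h$ near looks, so $\sum_u\|M_u-1\|_2\le Ch$. By (2), $f_s(x)\le C\alpha he^{gh}$. Therefore
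$$b_s(x)\le\alpha(1+Che^{gh})\le CD\omega^{-1/I}\beta<\beta/e.$$
This contradiction proves the claim.

Now suppose that $[s-\tau,s)$ has fewer than $h$ near looks. One of its $h$ consecutive blocks of length $L$ then has none. Let $v$ be the first frame after that block. By (6),
$$d_v=Q^nd_{v-n}+\sum_{a=1}^nQ^a\xi_{v-a}+\sum_{a=1}^nQ^{a-1}\zeta_{v-a}.$$
We evaluate this on $\Gamma_v$. The first term is at most $C/n$ by (1). The detector terms with $a\le L$ involve only cells of $\Gamma_{s-\tau}$, where $\xi_{v-a}\le\kappa$, so they total at most $\beta/\omega$. The remaining terms total at most $2\beta/\omega$ by regularity. The claim thus applies and yields $h$ near looks, a contradiction.

This proves the first assertion. The second follows from it if $v\le s-\tau$, and from the claim otherwise. ∎

Applying Lemma 4 at successive levels yields our main result.

**Theorem 1.** *Assume (4), and fix $\delta>0$ and $\varepsilon\in(0,1)$. For all large $n$, every $K$-sample rule and every trajectory satisfy the following.*

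*(i) For every $H\ge1$,*
$$\Pr(T_\delta\le H)\le H\exp\Big(-(1-\varepsilon)\frac{D^2}{2g_k}\Big).$$

*(ii) In every frame $s\le\exp((1-\varepsilon)D^2/(2g_k))$, we have $\mathbb E\|b_s\|\le e^{\varepsilon D}/\nu$, and the person is covered with probability at most $(K/\nu)^{1-\varepsilon}$.*

*Proof.* Take $I\ge68/\varepsilon$. Let $T^*$ be the first frame with $\|b_s\|>\beta_{I-11}$. Since $K\beta_{I-11}\le\omega^{-11}<\delta$, we have $T^*\le T_\delta$.

Fix $s$ and let $\Pi=[s-n^2,s)$. Let $\mathcal G$ be the event that all frames in $[s-2n^2,s]$ are regular. By Lemma 3, $\Pr(\mathcal G^c)\le e^{-D^3}$.

*Bursts are unlikely.* A *$j$-burst* is a burst whose looks are all made in frames with $\|b_u\|\le\beta_j$. At most $n^3(C\tau^3)^h$ sets of frame–box pairs can form a burst in $\Pi$. Also, $K\beta_j\le\omega^{j-I}$. We apply (3) frame by frame and take a union bound. The probability that $\Pi$ contains disjoint bursts of types $j_1,\dots,j_l$ is then at most
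$$\prod_{a=1}^ln^3\big(C\tau^3\cdot2tK\beta_{j_a}\big)^h\le\prod_{a=1}^ln^3\omega^{-h(I-10-j_a)}.\tag{9}$$

*Without bursts the belief flattens.* Assume $\mathcal G$. Let $[u_0,u_1]\subseteq[s-n^2,s]$ have length at least $n^{3/2}$. Suppose that $\|b_u\|\le\beta_{I-11}$ on this interval and that $[u_0,u_1)$ contains no burst. By Lemma 4 and induction on $l$,
$$\|b_u\|\le e^{-l}\beta_{I-11}\qquad\text{for }u_0+2nl\le u\le u_1,$$
as long as the right side is a level. There are at most $D+1$ levels, so $\|b_u\|\le\beta_5$ in the last $2n$ frames of the interval.

*Proof of (i).* Assume $\mathcal G$ and $T^*=s$. Split $\Pi$ into $I^2$ nearly equal intervals. If each contains a burst, there are $I^2$ disjoint $(I-11)$-bursts.

Otherwise, some interval ends with $2n$ frames in which $\|b_u\|\le\beta_5$. For $5\le j\le I-11$, let $s_j\le s$ be the first later frame with $\|b_{s_j}\|>\beta_j$. The $2n$ frames before $s_j$ have $\|b_u\|\le\beta_j$. By (5), and (7) with $\ell=1$, we get $\|b_{s_j}\|\le3\rho^t\beta_j$. In particular, the $s_j$ increase strictly. Lemma 4, with $\beta=\beta_j$ and $v=s_{j-1}$, gives a $j$-burst in $[s_{j-1},s_j)$ for each $6\le j\le I-11$. These bursts are disjoint.

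Since $\sum_{j=6}^{I-11}(I-10-j)\ge(I-16)^2/2$, applying (9) to the two cases gives
$$\Pr(T^*=s)\le e^{-D^3}+n^{3I^2}\omega^{-hI^2}+n^{3I}\omega^{-h(I-16)^2/2}.$$
Now $h\log\omega=(1-1/I-o(1))D^2/(I^2g)$ and $\log n=o(D^2)$. Hence
$$\Pr(T^*=s)\le\exp\Big(-\Big(1-\frac{34}I\Big)\frac{D^2}{2g}\Big)\le\exp\Big(-\Big(1-\frac\varepsilon2\Big)\frac{D^2}{2g}\Big).\tag{10}$$
Summing over $s\le H$ proves (i).

*Proof of (ii).* If $\mathcal G$ holds, $T^*>s$, and $\Pi$ contains no burst, then $\|b_s\|\le\beta_5$. By (9) and (10), for $s$ in the stated range,
$$\Pr(\|b_s\|>\beta_5)\le e^{-D^3}+e^{-\varepsilon D^2/(4g)}+n^3\omega^{-h}\le1/n.$$
Thus $\mathbb E\|b_s\|\le2\omega^5/\nu\le e^{\varepsilon D/2}/\nu$. By (3), the person is covered with probability at most $2t^2K\,\mathbb E\|b_s\|\le e^{-(1-\varepsilon)D}$. ∎

For the exact filter and a person who follows the model from a uniform start, $b_s$ is the true predictive distribution. Part (ii) then says that, throughout this period, no prediction of the person's cell from the earlier frames beats a blind guess by more than a factor $n^\varepsilon$. The theorem also bounds the number of samples that a tracker needs.

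**Corollary 1.** *Suppose that a $K$-sample rule covers the person, with probability bounded away from zero, in some frame $s(n)\le n^{O(1)}$. Then $K\ge\min(m,n)\,e^{-O(\sqrt{\log n})}$.*

*Proof.* Otherwise (4) holds along a subsequence. There $s(n)\le e^{D^2/(4g_k)}$ eventually, and Theorem 1(ii) with $\varepsilon=1/2$ gives a contradiction. ∎

Thus, for fixed $k$ and $n^{\Omega(1)}\le m\le n$, PartiMax needs $r\ge m^{1-o(1)}$ to track within polynomial time. This is within a factor $m^{o(1)}$ of the value $tm/2-1$ that Satsangi et al. assume for their single-frame guarantee.

Next, we show that the constant in Theorem 1(i) cannot be improved.

**Theorem 2.** *Run PartiMax with the exact filter, fixed $k$, and $K=rk$ satisfying (4). For every $\varepsilon\in(0,1)$ there are $\delta,C_0>0$ such that, for all large $n$ and every trajectory:*

*(i) $\Pr(T_\delta\le C_0D)\ge\exp(-(1+\varepsilon)D^2/(2g_k))$;*

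*(ii) if $r=1$, then $\mathbb ET_\delta\le\exp((1+\varepsilon)D^2/(2g_k))$.*

*Proof.* Choose a pattern $\mathcal A\ni0$ with $|\mathcal A|\le k$ and $|\mathcal A|/\log\lambda\le(1+\varepsilon/2)/g_k$, where $\lambda=\lambda(\mathcal A)$. Let $F$ be the union of its boxes. Constants may now depend on $\mathcal A$ and $k$. Order the boxes of $\mathcal A$ lexicographically. The lexicographically largest cell of each box then lies in no earlier box.

*(i)* By Lemma 1, there is a constant $s_0\ge1$ with $(PM_{\{0\}})^{s_0}\mathbf 1>t$ on $F$. Define $V_1=\mathbf 1$ and
$$V_{s+1}=PM_{\{0\}}V_s\quad(s\le s_0),\qquad V_{s+1}=PM_{\mathcal A}V_s\quad(s>s_0).$$
These functions are nondecreasing in $s$. We have $V_s(0)>1$ for $s\ge2$, and $V_s>t$ on $F$ for $s>s_0$. Lemma 1 gives $c\lambda^s\le V_s\le C\lambda^s$ on $F$. Step $s$ therefore adds at most $C\lambda^s$ to the total excess, so $\sum_x(V_s(x)-1)\le C_1\lambda^s$. Let $H$ be the largest integer with $C_1\lambda^H\le n/(16K)$. Then $H=D/\log\lambda+O(1)$.

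We describe a run of $H$ frames. Take the first box selected in frame 1 as box 0. In frames $2,\dots,s_0$, *prescribe* box 0 for the first iteration. In later frames, prescribe the boxes of $\mathcal A$, in order, for the first $|\mathcal A|$ iterations. Call a box *fresh* if it is farther than $\log^2n$ from every box selected so far. We require that:

- the prescribed box, if there is one, is a candidate in its iteration;
- all other candidates are fresh;
- box 0 fires in frame 1, and every prescribed box fires.

Suppose the requirements have been met, and the prescribed boxes selected, so far. Write $b_s=U_s/Z_s$, where $U_s$ is the unnormalized filter started from $\mathbf 1$. Since $H=O(\log n)$, the region influenced by any look outside the pattern meets no other look. Each such look changes the total mass by $O(1)$. Hence
$$U_s=V_s\text{ on }F,\qquad U_s=1\text{ on fresh boxes},\qquad n/2\le Z_s\le2n.$$
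A fresh box has marginal gain $t/Z_s$. The prescribed box has a strictly larger gain, so it is selected if it is a candidate along with fresh boxes only.

The non-fresh boxes cover $O(\log^5n)$ cells. Their total belief is at most $2(C_1\lambda^s+O(\log^5n))/n\le1/(4K)$, by (4). So a proposal is rejected with probability at most $1/(4K)+2tK/n\le1/2$, and each candidate is fresh with conditional probability at least $1-1/(2K)$. Until it is drawn, the prescribed box has probability at least $c\lambda^s/n$ at each draw, because it has an uncovered cell in $F$.

An iteration without a prescribed box therefore meets the requirements with probability at least $1/2$. Summing over the $r$ possible positions, an iteration with a prescribed box does so with probability at least $cr\lambda^s/n\ge c'\lambda^se^{-D}$. Each required firing has probability at least $q$. The whole run thus has probability at least
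$$\prod_{s=1}^H(c\lambda^se^{-D})^{|\mathcal A|}=\exp\Big(-\frac{|\mathcal A|D^2}{2\log\lambda}-O(D)\Big).\tag{11}$$
On this run, $\|b_H\|\ge c\lambda^H/n\ge\delta/K$ for small $\delta$. This proves (i).

*(ii)* Start from any belief, and put the origin at a cell of mass at least $1/n$. Until the lock time, require all $k$ looks to fire, which has probability at least $q^k$ per frame. Before the lock time, each normalizer is at most $1+t\rho^t\delta$. After a constant number of frames, every cell of $F$ therefore has mass at least $c/n$.

From then on, also require the first $|\mathcal A|$ iterations of each frame to draw $\mathcal A$ in order. Since $r=1$, every candidate is selected. Put $\lambda'=\lambda/(1+t\rho^t\delta)$. By Lemma 1, after $s$ such frames either the belief has locked or each cell of $F$ has mass at least $c(\lambda')^s/n$.

Here $D=\log n-O(1)$. So from any belief, a lock occurs within $O(D)$ frames with probability at least (11), with $\lambda'$ in place of $\lambda$. Choose $\delta$ so small that $\lambda'>1$ and $|\mathcal A|/\log\lambda'\le(1+2\varepsilon/3)/g_k$. Repeating the attempt proves (ii). ∎

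For $r=1$, the two theorems determine $\log T_\delta$ within a factor $1\pm2\varepsilon$, with probability tending to one. For general $r$, part (i) gives the matching expected time if the belief is reset to uniform after every $\lceil C_0D\rceil$ frames without a lock.

## 7 COMPARISON WITH OTHER RULES

We now show that rules which can return to a promising place avoid the delay. The first is greedy maximization, which PartiMax is designed to approximate.

**Proposition 1.** *Suppose $\rho P(0,0)>1$. Under greedy maximization with the exact filter and fixed $k$, the expected time until $\|b_s\|\ge\delta$ is $n^{O(1)}$, for some constant $\delta>0$.*

*Proof.* The first selected box has mass $\mu_s=\max_ib_s(B_i)\ge1/n$. If $\|b_s\|<\delta$ and all looks fire, then
$$\mu_{s+1}\ge\frac{\rho P(0,0)}{1+kt\rho^t\delta}\,\mu_s.$$
For small $\delta$, the factor exceeds 1. So, from any belief, $O(\log n)$ consecutive frames in which all looks fire force $\|b_s\|\ge\delta$. This has probability at least $q^{O(k\log n)}=n^{-O(1)}$. ∎

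Greedy maximization examines every box. A much cheaper rule can both find and keep the person. Let $\Delta$ be the number of possible steps of $P$, and let $\mathrm{KL}$ denote the divergence between Bernoulli distributions.

**Proposition 2.** *Suppose $t\,\mathrm{KL}(p\|q)>\log\Delta$. There is a rule with $k=O(\log^2n)$ and polylogarithmic work per frame that covers the person with probability $1-O(1/n)$ in every frame $s\ge n$. This holds for every trajectory whose steps are possible under $P$.*

*Proof.* Choose $p'\in(q,p)$ with $t\,\mathrm{KL}(p'\|q)>\log\Delta$. Use rounds of $\ell=\lceil C_2\log n\rceil$ frames. Throughout a round, select all boxes that meet a ball $W$ of radius $6R\ell$.

At the end of the round, *accept* a path of $\ell$ cells in $W$ if its steps are possible and at least $p't\ell$ of the $t\ell$ looks covering it fired. Dynamic programming finds an accepted path, if one exists, in time $O(\ell^3)$. Centre the next ball at that path's last cell, or at a uniform cell if no path is accepted.

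Call a round *bad* if the true path lies in $W$ and is not accepted, or if an accepted path never shares a look with the person. By the Chernoff bound, a round is bad with conditional probability at most
$$e^{-t\ell\,\mathrm{KL}(p'\|p)}+|W|\Delta^\ell e^{-t\ell\,\mathrm{KL}(p'\|q)}\le n^{-3},$$
for large enough $C_2\ge2$.

Call a round *centred* if the person starts within $5R\ell$ of the centre. The person is then covered throughout it. In a round that is not bad, any accepted path ends within $2R\ell+O(1)$ of the person, so the next round is centred. A centred round that is not bad has an accepted path. A uniform centre gives a centred round with probability at least $\ell^2/n$.

The probability $\pi_j$ that round $j$ is not centred therefore satisfies
$$\pi_{j+1}\le(1-\ell^2/n)\pi_j+n^{-3}.$$
After $n/(2\ell)$ rounds, it is at most $e^{-\ell/2}+n^{-2}=O(1/n)$. ∎

For example, take $p=0.9$, $q=0.1$ and the lazy nearest-neighbour walk. Both propositions apply for every box size, since $\rho P(0,0)\ge4.5$ and $\mathrm{KL}(0.9\|0.1)=0.8\log9>\log5$. Give PartiMax the exact filter, the same number of boxes as in Proposition 2, and any $r=n^{o(1)}$. By Theorem 1, it covers the person with probability at most $n^{-1+o(1)}$ in every frame up to $n^{(\log n)/4.4}$. The rule of Proposition 2 does so with probability $1-O(1/n)$ from frame $n$ on.

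## 8 CONCLUSIONS & FUTURE WORK

This paper showed that, with false alarms and a diffusing belief, choosing pixel boxes from $K$ samples of the belief cannot acquire a track in polynomial time unless $K\ge\min(m,n)e^{-O(\sqrt{\log n})}$. For the exact filter and fixed $k$, we also found the sharp exponent of the probability of locking. A tracker that is to do better with this filter must violate (3), for instance by keeping recently fired boxes among its candidates.

Our model omits the velocity and the location measurement used by Satsangi et al. The results are also asymptotic. Their experiments, with $m=250$ and $k=40$, have $D<2$ and lie outside our regime. We leave open whether the constant $1/(2g_k)$ is attained with finitely many particles, and whether it gives the expected lock time for $r>1$ without resets.

## References

M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap percolation. *Journal of Physics A*, 21, 1988.

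E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

A. Banerjee and J. Schneider. Decentralized multi-agent active search and tracking when targets outnumber agents. arXiv:2401.03154, 2024.

Y. Barniv. Dynamic programming solution for detecting dim moving targets. *IEEE Transactions on Aerospace and Electronic Systems*, 21, 1985.

S. S. Du, W. Hu, Z. Li, R. Shen, Z. Song, and J. Wu. When is particle filtering efficient for planning in partially observed linear dynamical systems? arXiv:2006.05975, 2020.

A. E. Holroyd. Sharp metastability threshold for two-dimensional bootstrap percolation. *Probability Theory and Related Fields*, 125, 2003.

Y. Liu, X. Kuang, and B. Van Roy. Non-stationary bandit learning via predictive sampling. arXiv:2205.01970, 2022.

E. McCulloch and A. Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.

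B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. In *AAAI*, 2015.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

Y. Satsangi, S. Whiteson, F. A. Oliehoek, and H. Bouma. Real-time resource allocation for tracking systems. arXiv:2010.03024, 2020. Corrected version of the UAI 2017 paper.

R. Zhang and R. Combes. On the suboptimality of Thompson sampling in high dimensions. In *NeurIPS*, 2021.
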